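\documentclass[leqno,10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\def\ep{\varepsilon}
\def\T{\mathbf T}
\def\RR{\mathbb R}
\def\F{\mathcal F}
\def\b#1{\mathbf{#1}}
\def\om{\boldsymbol\omega}
\def\ze{\boldsymbol\zeta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Stagnation and false limits of extrapolated power methods\\ for tensor $\ell^p$-eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extrapolated power method of Cipolla, Redivo-Zaglia and Tudisco for the Perron $\ell^p$-eigenvector of a nonnegative tensor with $d\ge3$ modes and dimension $n$. The method restarts the topological $\ep$-algorithm every $2h$ power steps, and we consider $h\le n-2$.
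In the first part we find its asymptotic convergence factor in closed form, on an open cone of small initial errors and under explicit spectral assumptions. For $p>d$ close to $d$ this yields positive symmetric tensors on which the plain power method needs order $(p-d)^{-1}$ steps per digit. On the same tensors, for almost every direction of a small enough initial error, the extrapolated method needs order $(p-d)^{-h-1}$ steps per digit if $h$ is even, and is driven away from the eigenvector if $h$ is odd.
In the second part we take any $p>d$, any shift and any $h\geq2$, and construct open sets of positive tensors, containing symmetric ones if $h$ is even, on which the method converges to a positive vector that is not an eigenvector. From a uniformly random start this happens with probability as close to one as desired.

\vspace{.5em}
\noindent{\bf AMS} 15A69, 15A18, 65B05, 65F15
\end{abstract}

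\section{Introduction}
A square tensor with $d$ modes defines a polynomial map of degree $d-1$. Its $\ell^p$-eigenvectors are the unit vectors whose image is proportional to their signed entrywise power of exponent $p-1$.

For a nonnegative tensor with no zero slice and for $p>d$, there is exactly one positive $\ell^p$-eigenvector, and the power method converges to it from every positive vector \cite{GTH}. Cipolla, Redivo-Zaglia and Tudisco \cite{CRT} extended this guarantee to two shifted power methods. As convergence can be slow for $p\approx d$, they combined these methods with the second topological Shanks transformation \cite{B75}, computed by the simplified topological $\ep$-algorithm STEA2 \cite{BR14,BR17}. Their scheme performs $2h$ power steps, extrapolates, and restarts from the extrapolated vector, which also serves as the linear functional of the next extrapolation. It gives substantial gains in their experiments. The same authors have applied restarted extrapolation to multilinear PageRank \cite{CRT2}.

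The theory of the restarted scheme is much less complete. For $h=n$ it converges quadratically under nondegeneracy assumptions, by a theorem of Le Ferrand \cite{LF}. For small $h$, acceleration results are available for the transformation without restarts \cite{SFS86,BR14}. On linear problems the transformation is closely related to the Lanczos method \cite{B80}. For the restarted scheme with $h$ smaller than $n$, which is the case used in practice, the numerical experience is mixed \cite{SFS87,BR17,CRT}, and we are not aware of any formula for the convergence rate; see \cite{BRS,Jb,Saad} for surveys. The closest analyses concern other methods, namely the limiting directions of restarted conjugate gradients \cite{Ak,Fo,FLT,CST} and the convergence factors of restarted Anderson acceleration \cite{KDS}. The lack of a theory for the choice of the functional is pointed out in \cite{CRT}.

In this work we show that extrapolation inherits neither the rate nor the global convergence of the power method. In Section \ref{sec:methods} we recall the methods and construct tensors with a prescribed power map up to first order in a small parameter. In Section \ref{sec:factor} we prove, under explicit spectral assumptions, that small errors in an open cone line up with one direction and are then multiplied at each cycle by an explicit factor. This factor does not depend on the functional. In Section \ref{sec:slow} we apply the formula to symmetric tensors. We obtain a lower bound of order $(p-d)^{-h-1}$ on the asymptotic cost per digit for even $h$, and repulsion for odd $h$. Finally, in Section \ref{sec:false}, we prove our main result: for every $p>d$ and $h\ge2$ there are positive tensors on which most starting vectors lead to the same wrong limit. All results refer to exact arithmetic.

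\section{Shifted and extrapolated power methods}\label{sec:methods}
In this section we fix the notation and collect the properties of the power maps that we need.

Let $\T=(t_{i_1,\dots,i_d})\in\RR^{[d,n]}$ be a tensor with $d\ge3$ modes of dimension $n$, and let
$$
T(\b x)_i=\sum_{i_2,\dots,i_d}t_{i,i_2,\dots,i_d}x_{i_2}\cdots x_{i_d},\qquad \Phi_p(\b x)_i=|x_i|^{p-2}x_i .
$$
An $\ell^p$-eigenpair of $\T$ is a solution of $T(\b x)=\lambda\Phi_p(\b x)$ with $\|\b x\|_p=1$. We always assume that $p>d$, that $\T\geq0$, and that $T$ maps positive vectors to positive vectors. We set $\gamma=(d-1)/(p-1)<1$ and $\mathcal N(\b x)=\b x/\|\b x\|_p$. Given a shift $\sigma\ge0$, the two shifted power methods of \cite{CRT} act on positive vectors by
\begin{equation}\label{eq:F}
\F(\b x)=\mathcal N\big(\Phi_p^{-1}(T(\b x))+\sigma\b x\big)\qquad\text{and}\qquad
\F(\b x)=\mathcal N\big(\Phi_p^{-1}(T(\b x)+\sigma\Phi_p(\b x))\big).
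\end{equation}
Our results hold for both maps.

\begin{theorem}[{\cite[Thm.\ 2]{CRT}; see \cite{GTH} for $\sigma=0$}]\label{thm:PF}
Under the above assumptions $\T$ has exactly one positive $\ell^p$-eigenvector $\b u$, its eigenvalue $\lambda$ is positive, and $\F^k(\b x)\to\b u$ for every $\b x>0$.
\end{theorem}

\begin{definition}\label{def:cycle}
Let $h\ge1$. Given $\b x,\b y\in\RR^n$, put $\b x_k=\F^k(\b x)$ and $b_k=\b y^T(\b x_{k+1}-\b x_k)$, and consider the linear system
\begin{equation}\label{eq:system}
\sum_{j=0}^h a_jb_{k+j}=0\quad(0\le k<h),\qquad \sum_{j=0}^ha_j=1 .
\end{equation}
If it is nonsingular, the \emph{cycle} starting at $\b x$ is well defined and its result is $G(\b x)=\sum_{j=0}^ha_j\b x_{h+j}$. The \emph{restarted method} is the iteration $\b z_{k+1}=G(\b z_k)$, where $\b y=Y(\b x)$ for a given rule $Y$. The \emph{extrapolated power method} is the case where $\F$ is as in \eqref{eq:F} and $Y(\b x)=\b x$.
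\end{definition}

The extrapolated power method is Algorithm 3 of \cite{CRT}, with the choice of $\b y$ made there. The STEA2 recursion returns $G(\b x)$ whenever it meets no zero denominator \cite{BR14}, so we work directly with $G$. Each cycle costs $2h$ evaluations of $T$.

To a positive vector $\b u$ with $\|\b u\|_p=1$ we associate
\begin{equation}\label{eq:wDE}
\b w=\Phi_p(\b u),\qquad D=\mathrm{diag}(u_i^{p-2}),\qquad E=\{\b e:\b w^T\b e=0\}.
\end{equation}
The words \emph{orthogonal} and \emph{self-adjoint} refer to the inner product $\b x^TD\b y$. Thus $E$ is the orthogonal complement of $\b u$. The next lemma is a standard computation; compare \cite{FGH,KM} for $p=d$ and $p=2$.

\begin{lemma}\label{lem:jac}
Let $K=D^{-1}T'(\b u)/((p-1)\lambda)$. Let $\hat\sigma=\sigma/\lambda^{1/(p-1)}$ for the first map in \eqref{eq:F} and $\hat\sigma=\sigma/\lambda$ for the second. Then $K\b u=\gamma\b u$ and
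$$
J:=\F'(\b u)=(I-\b u\b w^T)\,\frac{K+\hat\sigma I}{1+\hat\sigma}.
$$
The eigenvalues of $J$ are $0$ and the numbers $(\theta+\hat\sigma)/(1+\hat\sigma)$, where $\theta$ runs over the other $n-1$ eigenvalues of $K$, and $|\theta|\le\gamma$. If $\T$ is symmetric, then $K$ and $J$ are self-adjoint and $\theta\ge-1/(p-1)$, with strict inequality when $\T>0$.
\end{lemma}
\begin{proof}
The formula for $J$ follows from the chain rule, since $\Phi_p'(\b u)=(p-1)D$ and $\mathcal N'(c\b u)=(I-\b u\b w^T)/c$ for $c>0$. Euler's identity gives $K\b u=\gamma\b u$. As $K\geq0$ and $\b u>0$, the spectral radius of $K$ is $\gamma$. The eigenvalues of $J$ are obtained by passing to the quotient by $\b u$. If $\T$ is symmetric, then so is $T'(\b u)$, and the lower bound on $\theta$ follows from
$$
d\lambda\,\b e^TD\big(I+(p-1)K\big)\b e=\sum_{i_1,\dots,i_d}t_{i_1,\dots,i_d}u_{i_1}\cdots u_{i_d}\Big(\frac{e_{i_1}}{u_{i_1}}+\dots+\frac{e_{i_d}}{u_{i_d}}\Big)^2 .
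$$
The right-hand side is nonnegative, and it is positive if $\T>0$ and $\b e\ne0$.
\end{proof}

In particular $I-J$ is invertible. By the implicit function theorem, $\b u$ and $\lambda$ are analytic functions of $\T>0$.

We now go in the opposite direction and build a tensor from its local data. Fix any $\b u>0$ with $\|\b u\|_p=1$ and a subspace $V\subseteq E$. Let $W\ni\b u$ be the orthogonal complement of $V$ in $\RR^n$. Let $A$ be a real matrix with range in $V$ that vanishes on $W$. Let $\b C\in\RR^{[3,n]}$ be a symmetric tensor whose trilinear form vanishes when one argument lies in $W$. Then $Q(\b x)=D^{-1}C(\b x)$ is a quadratic map with values in $V$. Define
\begin{equation}\label{eq:tensor}
t_{i_1,\dots,i_d}=w_{i_1}\cdots w_{i_d}\bigg(1+\ep\,\frac{p-1}{d-1}\sum_{j<k}\frac{(DA)_{i_j,i_k}}{w_{i_j}w_{i_k}}
+\ep\,\frac{p-1}{\binom{d-1}{2}}\sum_{j<k<l}\frac{\b C_{i_j,i_k,i_l}}{w_{i_j}w_{i_k}w_{i_l}}\bigg).
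\end{equation}

\begin{lemma}\label{lem:tensor}
For small $|\ep|$ the tensor \eqref{eq:tensor} is positive and has the eigenpair $(1,\b u)$. It is symmetric if $A$ is self-adjoint. For $\sigma=0$ we have $\F(\b x)=\b u+\ep\Psi(\b x)$, where $\Psi$ is analytic in $\b x>0$, $\ep$ and $A$, with $\Psi(\b u)=0$ and $\Psi'(\b u)=A$. The Taylor coefficients of $\Psi$ in $\ep$ are polynomials in $A$ and $\hat{\b x}=\b x/(\b w^T\b x)$, and
$$
\Psi(\b x)=A\hat{\b x}+Q(\hat{\b x})\qquad\text{for }\ep=0 .
$$
\end{lemma}
\begin{proof}
Positivity and symmetry are clear. Separating the terms with $j=1$ in \eqref{eq:tensor}, we get
$$
T(\hat{\b x})=(1+\ep f(\hat{\b x}))\,\b w+\ep(p-1)D\big(A\hat{\b x}+Q(\hat{\b x})\big),
$$
where $f(\b x)$ is a linear combination of $\b x^TDA\b x$ and $\b x^TC(\b x)$. Since $\b u\in W$, we have $f(\b u)=0$, $A\b u=Q(\b u)=0$ and $Q'(\b u)=0$. Hence $T(\b u)=\b w$. By homogeneity,
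$$
\F(\b x)=(\mathcal N\circ\Phi_p^{-1})\Big(\b w+\ep(p-1)\,\frac{D(A\hat{\b x}+Q(\hat{\b x}))}{1+\ep f(\hat{\b x})}\Big).
$$
The map $\mathcal N\circ\Phi_p^{-1}$ is analytic on positive vectors, and its derivative at $\b w$ is $(I-\b u\b w^T)D^{-1}/(p-1)$. As $I-\b u\b w^T$ is the identity on $V$, the remaining claims follow.
\end{proof}

If the entries of $\b u$ are not all equal, then $\b u$ is not a multiple of $\b w$, because $p>2$. In that case the functional $\b e\mapsto\b u^T\b e$ is nonzero on $E$. Thus, for $1\le k\le n-1$, the space $E$ contains $k$ orthogonal vectors on none of which this functional vanishes.

\section{The convergence factor of the restarted method}\label{sec:factor}
In this section $\F$ is any smooth map with a fixed point $\b u$, $J=\F'(\b u)$, and $Y$ is any rule that is smooth near $\b u$. This covers both $Y(\b x)=\b x$ and a constant functional. We write $\b y_*=Y(\b u)$.

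\begin{definition}
The eigenvalues $\mu_0,\dots,\mu_h$ of $J$ form an \emph{admissible set} if they are distinct, simple, different from $0$ and $1$, closed under complex conjugation, and their eigenvectors $\b v_i$ satisfy $\b y_*^T\b v_i\neq0$.
\end{definition}

Fix an admissible set. Let $\Pi(t)=\prod_i(t-\mu_i)$, let $L_0,\dots,L_h$ be the Lagrange polynomials of these nodes, and let $\nu_i=1/\mu_i$. The complete homogeneous symmetric polynomials $H_j$ are defined by $\prod_i(1-\nu_it)^{-1}=\sum_{j\geq0}H_j(\nu)t^j$. Expanding the partial fraction decomposition of $1/\Pi$ at infinity and at zero gives
\begin{equation}\label{eq:pf}
\sum_{i=0}^h\frac{\mu_i^k}{\Pi'(\mu_i)}=
\begin{cases}0&0\le k<h,\\ 1&k=h,\\ -H_{-k-1}(\nu)/\Pi(0)&k<0.\end{cases}
\end{equation}
There is exactly one polynomial of degree at most $2h$ that is divisible by $t^h$ and equals $1$ at all the $\mu_i$. Both expressions below have these properties, so they coincide:
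\begin{equation}\label{eq:R}
R(t):=t^h\sum_{i=0}^h\mu_i^{-h}L_i(t)=1-\prod_{i=0}^h(1-\nu_it)\sum_{j=0}^{h-1}H_j(\nu)t^j .
\end{equation}
We scale the eigenvectors and define a real vector $\b v$ and numbers $c_i$ by
\begin{equation}\label{eq:scale}
\b y_*^T(J-I)\b v_i=\frac{\mu_i^h}{\Pi'(\mu_i)},\qquad \b v=\sum_{i=0}^h\b v_i,\qquad c_i=\mu_i^{-h}L_i(1).
\end{equation}
Note that $\sum_ic_i=R(1)$. Let $V$ be the space of real vectors in the span of the $\b v_i$, and let $W$ be the complementary invariant subspace of $J$.

\subsection{One cycle of a linear iteration}
Let $G_0$ be the cycle of Definition \ref{def:cycle} for the linear map $\b e\mapsto J\b e$ and the functional $\b y_*$. Writing $a(t)=\sum_ja_jt^j$, we have $G_0(\b e)=J^ha(J)\b e$. The following lemma rests on the kernel of a rectangular Vandermonde matrix, a device familiar from the study of restarted conjugate gradients \cite{Fo}.

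\begin{lemma}\label{lem:linear}
Let $\b e=\sum_i\xi_i\b v_i\in V$. The homogeneous equations in \eqref{eq:system} hold if and only if $J^ha(J)\b e$ is a multiple of $\b v$. If all $\xi_i\ne0$, then the cycle is well defined if and only if $\sum_ic_i/\xi_i\neq0$, and in that case
\begin{equation}\label{eq:G0}
G_0(\b e)=\Big(\sum_{i=0}^h\frac{c_i}{\xi_i}\Big)^{-1}\b v .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:scale} we have $b_k=\sum_i\xi_i\mu_i^{h+k}/\Pi'(\mu_i)$. So the homogeneous equations read
$$
\sum_{i=0}^h\frac{\mu_i^k}{\Pi'(\mu_i)}\,\mu_i^ha(\mu_i)\xi_i=0,\qquad 0\le k<h .
$$
The matrix $(\mu_i^k/\Pi'(\mu_i))_{k,i}$ has rank $h$, and by \eqref{eq:pf} its kernel consists of the constant vectors. The equations therefore say that the coordinates $\mu_i^ha(\mu_i)\xi_i$ of $J^ha(J)\b e$ have a common value $c$. If all $\xi_i\neq0$, this means $a=c\sum_i\mu_i^{-h}L_i/\xi_i$. The last equation $a(1)=1$ then becomes $c\sum_ic_i/\xi_i=1$.
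\end{proof}

\subsection{Convergence analysis}
Lemma \ref{lem:linear} shows that $\b v$ is an eigenvector of the nonlinear map $G_0$. We now prove that it governs the restarted method near $\b u$.

\begin{theorem}\label{thm:factor}
Let $\mu_0,\dots,\mu_h$ be admissible. Assume that $R(1)\ne0$ and that $|R(\mu)|<1$ for every other eigenvalue $\mu$ of $J$. Set
\begin{equation}\label{eq:kappa}
\kappa=\frac1{R(1)}=\bigg(1-\prod_{i=0}^h\Big(1-\frac1{\mu_i}\Big)\sum_{j=0}^{h-1}H_j\Big(\frac1{\mu_0},\dots,\frac1{\mu_h}\Big)\bigg)^{-1}.
\end{equation}
There exist an open cone $\mathcal C\ni\b v$ and $r_*>0$ such that, whenever $\b z_0-\b u\in\mathcal C$ and $0<\|\b z_0-\b u\|_2<r_*$:
\begin{enumerate}
\item if $|\kappa|<1$, all cycles are well defined and $\b z_k=\b u+c\,\kappa^k(\b v+o(1))$ for some $c\neq0$;
\item if $|\kappa|>1$, the sequence $(\b z_k)$ leaves the ball $\|\b z-\b u\|_2\le r_*$ after finitely many well defined cycles.
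\end{enumerate}
If $J$ has rank $h+1$, the same conclusions hold for $\b z_0=\b u+r\om$, for almost every $\om\in\RR^n$ and all $r\ne0$ that are small enough, depending on $\om$.
\end{theorem}
\begin{proof}
Let $\b x=\b u+r\om$. The quantities $(\b x_k-\b u)/r$ and $b_k/r$ extend smoothly to $r=0$, where they reduce to those of the linear iteration started at $\om$. Hence, near every point $(0,\om)$ such that $G_0(\om)$ is well defined,
\begin{equation}\label{eq:blowup}
G(\b u+r\om)=\b u+r\,g(r,\om)\quad(r\ne0),\qquad g\text{ smooth},\qquad g(0,\om)=G_0(\om).
\end{equation}
Let $\psi$ be a real linear functional with $\psi(\b v)=1$ that vanishes on $W$, and normalize $\om$ by $\psi(\om)=1$. In the coordinates $(r,\om)$ a cycle is the map $r'=r\psi(g)$, $\om'=g/\psi(g)$. By Lemma \ref{lem:linear} we have $G_0(\b v)=\kappa\b v$, so this map is smooth near $(0,\b v)$ and fixes that point.

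Consider the map $\om\mapsto\om'$ for $r=0$. By \eqref{eq:G0} it is constant on $V$ near $\b v$. Its $W$-component is $J^ha(J)\om_W/\psi(G_0(\om))$, where $\om_W$ is the $W$-component of $\om$, and $t^ha(t)=\kappa R(t)$ for $\om=\b v$. Thus its derivative at $\b v$ is block triangular with diagonal blocks $0$ and $R(J)|_W$, and has spectral radius below one. In a suitable norm there are therefore constants $\vartheta<1$ and $C,b>0$ such that
\begin{equation}\label{eq:est}
\|\om'-\b v\|\le\vartheta\|\om-\b v\|+C|r|,\qquad \Big|\frac{r'}{\kappa r}-1\Big|\le C\big(|r|+\|\om-\b v\|\big)
\end{equation}
for $0<|r|\le b$ and $\|\om-\b v\|\le b$.

Let $|\kappa|\ne1$. Decrease $b$ so that $|r'/r|$ stays in a compact subinterval of $(0,1)$ or of $(1,\infty)$, and put $b_1=\min\{b,(1-\vartheta)b/C\}$. The condition $\|\om-\b v\|<b$ is preserved as long as $|r|\le b_1$. Define $\mathcal C=\{r\om:r\ne0,\ \psi(\om)=1,\ \|\om-\b v\|<b\}$, and take $r_*$ so that $\|\b e\|_2\le r_*$ implies $|\psi(\b e)|\le b_1$. If $|\kappa|>1$, then $|r_k|$ grows geometrically until it exceeds $b_1$. This is point 2. If $|\kappa|<1$, then $r_k$ and $\om_k-\b v$ decay geometrically. By \eqref{eq:est} the product of the ratios $r_{k+1}/(\kappa r_k)$ converges to a nonzero limit, which gives point 1.

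Finally, let $J$ have rank $h+1$. Then $G_0$ takes its values in $V$. Consider the vectors $\om$ for which $G_0(\om)$ is well defined and its coordinates satisfy $\xi_i\ne0$ and $\sum_ic_i/\xi_i\ne0$. These conditions ask that certain rational functions do not vanish, and they hold at $\b v$. So they hold for almost every $\om$. For such $\om$, \eqref{eq:G0} and \eqref{eq:blowup} give $\b z_2=\b u+r(c\,\b v+O(r))$ with $c\ne0$, and the first part applies to $\b z_2$.
\end{proof}

Let us briefly comment on \eqref{eq:kappa}. The rule $Y$ affects the direction $\b v$ and the cone $\mathcal C$, but not the factor $\kappa$. No smooth rule for which the set is admissible can therefore improve this factor.

\section{Stagnation and repulsion for $p\approx d$}\label{sec:slow}
We return to the extrapolated power method, so that $\b y_*=\b u$. For symmetric tensors the behavior depends on the parity of $h$.

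\begin{theorem}\label{thm:sym}
Let $\T$ be symmetric. Assume that the eigenvalues of $J$ are nonnegative and that the largest $h+1$ of them, $\mu_0>\dots>\mu_h$, are admissible. Then $R(1)=1+(-1)^h\Gamma$, where
\begin{equation}\label{eq:Gamma}
\binom{2h}{h-1}\prod_{i=0}^h(1-\mu_i)\ \le\ \Gamma\ \le\ \mu_h^{-2h}\binom{2h}{h-1}\prod_{i=0}^h(1-\mu_i).
\end{equation}
If $h$ is even, Theorem \ref{thm:factor} applies with $\kappa=1/(1+\Gamma)<1$. If $h$ is odd and $\Gamma<1$, it applies with $\kappa=1/(1-\Gamma)>1$.

For $n\geq h+2$ and almost every positive symmetric $\T$, the assumptions on $J$ hold for all shifts with $\hat\sigma\ge1/(p-1)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:jac} we have $1<\nu_i\le1/\mu_h$. Formula \eqref{eq:R} gives $\Gamma=\prod_i\nu_i(1-\mu_i)\sum_{j<h}H_j(\nu)$. The sum consists of $\sum_{j<h}\binom{h+j}{j}=\binom{2h}{h-1}$ monomials of degree at most $h-1$, which proves \eqref{eq:Gamma}. Any other eigenvalue $\mu$ lies in $[0,\mu_h)$. There the series $\sum_jH_j(\nu)\mu^j$ has nonnegative terms, starts with $1$, and converges to $\prod_i(1-\nu_i\mu)^{-1}$. Hence $0\le R(\mu)<1$.

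For the last claim, consider $\det[\b u,K^T\b u,\dots,(K^T)^{n-1}\b u]$. Since $K$ is diagonalizable, this determinant is nonzero exactly when the eigenvalues of $K$ are simple and $\b u^T\b e\ne0$ for each eigenvector $\b e$. It is analytic on the convex set of positive symmetric tensors. It is nonzero for the following tensor $\T_0$. In Lemma \ref{lem:tensor} take a nonconstant $\b u$, $V=E$, $\b C=0$, a small $\ep>0$, and a self-adjoint $A$ with distinct eigenvalues on $E$ whose eigenvectors in $E$ satisfy $\b u^T\b e\neq0$. So the determinant is nonzero almost everywhere. For $\hat\sigma\ge1/(p-1)$, Lemma \ref{lem:jac} shows that the $n-1$ eigenvalues of $J$ on $E$ are positive, and the claim follows.
\end{proof}

A cycle thus gains an amount governed by the \emph{product} of the $h+1$ smallest spectral gaps. By comparison, $2h$ plain steps gain about $2h$ times the smallest gap. This gives our lower bound.

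\begin{corol}\label{cor:lower}
Fix $d\ge3$, $h\ge1$ and $\sigma\ge0$. For every $p>d$ close enough to $d$ there is a positive symmetric tensor of dimension $h+2$ on which the shifted power method has asymptotic convergence factor $1-\Theta(p-d)$, while the following holds for the extrapolated power method. For almost every $\om$ and all small enough $r\ne0$, the sequence started at $\b u+r\om$
\begin{enumerate}
\item converges to $\b u$ with factor $1-\Theta\big((p-d)^{h+1}\big)$ per cycle, if $h$ is even;
\item leaves a neighborhood of $\b u$ that does not depend on $r$ or $\om$, if $h$ is odd.
\end{enumerate}
The implied constants depend only on $d$, $h$ and $\sigma$.
\end{corol}
\begin{proof}
Let $\tau=p-d\le1/6$ and $n=h+2$. Let $\T_0$ be the tensor in the previous proof, with matrix $K_0$, and let $\T_1$ be the diagonal tensor with entries $u_i^{p-d}$. The tensor $\T=(1-\tau)\T_1+\tau\T_0$ is positive and symmetric, has the eigenpair $(1,\b u)$, and has $K=(1-\tau)\gamma I+\tau K_0$. By Lemma \ref{lem:jac} the eigenvalues of $J$ on $E$ satisfy
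\begin{equation}\label{eq:gaps}
\frac{\tau}{(p-1)(1+\sigma)}\le1-\mu_i\le\frac{3\tau}{1+\sigma}.
\end{equation}
They are at least $1/2$ and form an admissible set, and $J$ has rank $h+1$. By \eqref{eq:Gamma} we have $\Gamma=\Theta(\tau^{h+1})$. Theorems \ref{thm:sym} and \ref{thm:factor} conclude the proof.
\end{proof}

For even $h$, extrapolation therefore raises the asymptotic cost of one digit from order $(p-d)^{-1}$ to order $(p-d)^{-h-1}$, and longer cycles make the exponent worse. Theorem \ref{thm:sym} cannot give a larger exponent for bounded $\hat\sigma$, since $1-\mu_i\geq(1-\gamma)/(1+\hat\sigma)$ for every tensor. We stress that the corollary is local, and that the neighborhood in which it applies depends on $p$.

\subsection{A $3\times3\times3$ example}
Repulsion does not require $p$ to be very close to $d$. Let $p=4$, $\sigma=0$ and $h=1$, and consider the symmetric tensor whose nonzero entries, up to permutations of the indices, are
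$$
t_{111}=784,\qquad t_{222}=1973,\qquad t_{333}=2992,\qquad t_{123}=18 .
$$
Since $T(1,2,3)=1000\,(1,8,27)$, the vector $\b u$ is a multiple of $(1,2,3)^T$, and
$$
K=\frac1{1500}\begin{bmatrix}1&&\\&1/4&\\&&1/9\end{bmatrix}\begin{bmatrix}784&54&36\\54&3946&18\\36&18&8976\end{bmatrix}.
$$
The eigenvalues of $K$ are $2/3$, $\mu_0\approx0.659$ and $\mu_1\approx0.520$. The vectors $\b e\in E$ with $\b u^T\b e=0$ are the multiples of $(5,-4,1)^T$, which is not an eigenvector. So $\{\mu_0,\mu_1\}$ is admissible, $J$ has rank two, and \eqref{eq:kappa} gives
$$
\kappa=\frac{\mu_0\mu_1}{\mu_0+\mu_1-1}\approx1.92 .
$$
Two power steps asymptotically multiply the error by $\mu_0^2\approx0.43$. For almost every direction of a small enough initial error, the same two steps followed by extrapolation nearly double it, from the third cycle on and for as long as it remains small.

\subsection{The role of the functional}
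The loss in Corollary \ref{cor:lower} comes from cancellation in the sum $1/\kappa=\sum_ic_i$, which is caused by using essentially the same functional in consecutive cycles. For the linearized iteration we can make this precise.

\begin{proposition}\label{prop:random}
Let $\F(\b e)=J\b e$ with $J$ self-adjoint, and let $\mu_0,\dots,\mu_h\notin\{0,1\}$ be distinct simple eigenvalues of $J$. Let $\b z_0$ be a combination of their eigenvectors with nonzero coefficients. If the cycles use independent centered Gaussian vectors $\b y_0,\b y_1,\dots$ with covariance $D$, then almost surely all cycles are well defined and
$$
\lim_{k\to\infty}\|\b z_k\|_2^{1/k}=\frac1{\sum_i|c_i|}=\min_{\deg a\le h,\ a(1)=1}\ \max_i|\mu_i^ha(\mu_i)| .
$$
\end{proposition}
\begin{proof}
Let $\hat{\b v}_i$ be orthonormal eigenvectors. The numbers $g_{ik}=\b y_k^T\hat{\b v}_i$ are independent standard Gaussians. The scaling \eqref{eq:scale} for $\b y_k$ gives vectors $\b v_{ik}$ equal to $\hat{\b v}_i/g_{ik}$ times a constant that does not depend on $k$. By Lemma \ref{lem:linear}, almost surely $\b z_k=s_k\sum_i\b v_{i,k-1}$ for $k\ge1$, where
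$$
s_{k+1}=s_k/S_k,\qquad S_k=\sum_ic_i\,g_{i,k-1}/g_{ik}.
$$
Each $S_k$ is a Cauchy variable with scale $\sum_i|c_i|$, so $\log|S_k|$ has mean $\log\sum_i|c_i|$. We apply the strong law of large numbers to even and odd $k$ separately. Since $\log\|\sum_i\b v_{ik}\|_2=o(k)$ almost surely, this gives the limit. The second equality follows from $a(1)=\sum_ic_i\mu_i^ha(\mu_i)$, because the values $a(\mu_i)$ can be prescribed freely.
\end{proof}

For the Jacobians in Corollary \ref{cor:lower}, take $a(t)=\big(1-(1+\sigma)(1-t)/(3\tau)\big)^h$. By \eqref{eq:gaps}, the factor in Proposition \ref{prop:random} is then at most $\big(1-\frac1{3(p-1)}\big)^h$, which stays away from one as $p\to d$.

\section{False limits for every $p>d$}\label{sec:false}
In this section we construct a global failure, on tensors for which the power method is extremely fast. The idea is as follows. If the eigenvalues of $J$ are small and $H_{h-1}$ nearly vanishes at their reciprocals, we can arrange that $\kappa=2$. The last equation in \eqref{eq:system} is then close to being incompatible with the others, and this amplifies the quadratic terms of $\F$. We choose these terms so that, at a suitable scale, a cycle acts as $\rho\mapsto2\rho/(1+\rho)$. This map sends all but countably many real numbers to its fixed point $1$ in the limit, whereas $\b u$ corresponds to $\rho=0$.

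We need two lemmas. The first uses Hunter's theorem \cite{Hu}, which states that $H_j(\nu)>0$ for even $j$ and real $\nu\ne0$.

\begin{lemma}\label{lem:nodes}
Let $h\ge2$. There are analytic functions $\nu_0(s),\dots,\nu_h(s)$ of a small real parameter $s$, whose values are distinct, nonzero and closed under conjugation, such that $H_{h-1}(\nu(s))$ has a simple zero at $s=0$ and $H_h(\nu(0))\ne0$. If $h$ is even, they can be taken real.
\end{lemma}
\begin{proof}
For odd $h\geq3$, define them by $\prod_i(1-\nu_it)=1-st^{h-1}-t^h-t^{h+1}$. For $s=0$ this polynomial does not vanish at its critical points $0$ and $-h/(h+1)$, so its roots are simple. Expanding its reciprocal gives $H_{h-1}=s$ and $H_h=1$.

For even $h$, let $\b 1$ be the vector of all ones and consider $s\mapsto H_{h-1}(\nu+s\b 1)$. For $\nu=(1,0,\dots,0)$ this function is positive at $0$ and negative at $-1$. Hence it has opposite signs at $-b$ and $-1+b$ for some small $b>0$. Move the entries of $\nu$ by less than $b$, making them distinct and keeping these signs. The function then has a zero $s_0\in(-1+b,-b)$, and the entries of $\nu+s_0\b 1$ are nonzero. We take $\nu(s)=\nu+(s_0+s)\b 1$. As $\sum_i\partial_iH_{h-1}=(2h-1)H_{h-2}$, Hunter's theorem shows that the zero is simple and that $H_h(\nu(0))>0$.
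\end{proof}

\begin{lemma}\label{lem:passage}
On a finite-dimensional real space let $M$ be a linear map, $\b g$ a vector and $\phi$ a linear functional, with $M^2=0$, $M\b g=0$ and $\phi(\b g)=0$. Consider maps $S_N(\rho,\ze)=(\rho/\theta_N(\rho,\ze),\chi_N(\rho,\ze))$ such that $\theta_N(0,0)=1/2$, $\chi_N(0,0)=0$ and
$$
\theta_N\to\frac{1+\rho}2+\phi(\ze),\qquad\chi_N\to\rho\,\b g+M\ze
$$
in $C^1$ on bounded sets as $N\to\infty$. For large $N$, the map $S_N$ has a fixed point $P_N\to(1,\b g)$ at which its Jacobian has spectral radius below one.

Suppose moreover that $\ze^{(N)}\to0$ and $2^{k_N}\rho^{(N)}\to c$ for some integers $k_N\to\infty$, where $c\ne0$ and $c\neq-2^j$ for all $j\in\mathbb Z$. Then, for large $N$, the orbit of $(\rho^{(N)},\ze^{(N)})$ under $S_N$ is well defined, is bounded independently of $N$, and converges to $P_N$.
\end{lemma}
\begin{proof}
Let $S$ be the limit map. On the plane $\ze\in\RR\b g$ it is $(\rho,\ze)\mapsto(2\rho/(1+\rho),\rho\,\b g)$, so it fixes $(1,\b g)$. Since $M\b g=0$ and $M^2=0$, the second iterate of $S$ takes its values in this plane. The Jacobian of $S$ at $(1,\b g)$ therefore has only the eigenvalues $1/2$ and $0$. In a suitable norm, $S$ and all $S_N$ with large $N$ are contractions of a fixed ball $U$ around $(1,\b g)$ into itself. This proves the first claim.

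Now choose a norm with $\|M\|\le1/4$. On a fixed neighborhood of the origin, and for large $N$, the image $(\rho',\ze')$ of $(\rho,\ze)$ under $S_N$ satisfies
$$
\|\ze'\|\le C|\rho|+\tfrac12\|\ze\|,\qquad |\rho'-2\rho|\le C|\rho|\,(|\rho|+\|\ze\|).
$$
Let $(\rho_k,\ze_k)$ be the orbit. As long as $|\rho_k|$ stays below a small constant, induction gives $\frac32|\rho_k|\le|\rho_{k+1}|\le3|\rho_k|$ and $\|\ze_k\|\le2^{-k}\|\ze_0\|+C|\rho_k|$. Summing the relative errors, we obtain
\begin{equation}\label{eq:growth}
\rho_k=2^k\rho_0\exp\big(O(|\rho_k|+\|\ze_0\|)\big),
\end{equation}
uniformly in $N$. In particular $|\rho_k|$ does stay below that constant for all $k\le k_N-j_0$, where $j_0$ does not depend on $N$.

From any sequence of values of $N$ we can thus extract a subsequence along which $(\rho_{k_N+j},\ze_{k_N+j})$ converges for every $j\le-j_0$. The limits $(\bar\rho_j,\bar\ze_j)$ form an orbit of $S$ that is infinite in the past, so they lie in the plane $\ze\in\RR\b g$. Hence $\bar\ze_j=\bar\rho_{j-1}\b g$, and $1/\bar\rho_j-1$ is halved at each step. By \eqref{eq:growth}, $2^{-j}\bar\rho_j\to c$ as $j\to-\infty$. It follows that
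$$
\bar\rho_j=\frac{c\,2^j}{1+c\,2^j}.
$$
This limit does not depend on the subsequence. By the assumption on $c$, the same formula continues the orbit of $S$ to all $j\in\mathbb Z$, and this orbit enters the interior of $U$ after finitely many steps. For large $N$ the orbit of $S_N$ follows it during these steps, enters $U$, and converges to $P_N$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:false}
Let $d\ge3$, $p>d$, $\sigma\ge0$, $h\ge2$, $n\ge h+2$ and $0<\eta<1$. There exist a nonempty open set $\mathcal U\subset\RR^{[d,n]}$ of positive tensors and a compact set $X\subset(0,1)^n$ of Lebesgue measure greater than $1-\eta$ such that, for every $\T\in\mathcal U$:
\begin{enumerate}
\item the shifted power method has asymptotic convergence factor below $\eta$;
\item for every $\b z_0\in X$, all cycles of the extrapolated power method are well defined and all $\b z_k$ are positive;
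\item all these sequences $(\b z_k)$ converge to one vector $\b z^*>0$, which is not a multiple of any $\ell^p$-eigenvector of $\T$.
\end{enumerate}
If $h$ is even, $\mathcal U$ contains symmetric tensors.
\end{theorem}
\begin{proof}
We take $\sigma=0$ until the last step.

\medskip\noindent\emph{Step 1: the tensors.}
Let $\nu(s)$ be as in Lemma \ref{lem:nodes}. Put $\nu_i=\nu_i(0)$, $m_i=1/\nu_i$ and $H=H_h(\nu(0))\ne0$. In this proof $\Pi$ and $L_i$ refer to the nodes $m_i$. By \eqref{eq:pf}, the numbers $\bar c_i=m_i^{-h}/\Pi'(m_i)$ satisfy
\begin{equation}\label{eq:cbar}
\sum_i\bar c_i=0,\qquad\sum_i\bar c_i\nu_i=-H/\Pi(0).
\end{equation}
Fix a nonconstant $\b u>0$ with $\|\b u\|_p=1$, and a subspace $V\subseteq E$ of dimension $h+1$ on which $\b e\mapsto\b u^T\b e$ is not identically zero. Let $W$ be its orthogonal complement. Choose a basis $\b v_0,\dots,\b v_h$ of the complexification of $V$, with the same conjugation pattern as the $m_i$, such that
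$$
\b u^T\b v_i=m_i^h/\Pi'(m_i).
$$
If $h$ is even, choose it real and orthogonal. Put $\b v=\sum_i\b v_i$, and fix a real linear functional $\psi$ that vanishes on $W$ and has $\psi(\b v)=1$. Let $A(s)$ be the real matrix that vanishes on $W$ and satisfies $A(s)\b v_i=\b v_i/\nu_i(s)$.

We use the tensor \eqref{eq:tensor} with $A=A(s)$ and with a tensor $\b C$ to be chosen in Step 3. It is symmetric if $h$ is even. Its Jacobian is $J=\ep A(s)$, whose nonzero eigenvalues are admissible for small $\ep>0$. Write $\delta=\ep^{2h}$. By \eqref{eq:kappa}, the equation $\kappa=2$ reads
$$
\prod_{i=0}^h(\ep-\nu_i(s))\sum_{j=0}^{h-1}\ep^{h-1-j}H_j(\nu(s))=\frac\delta2 .
$$
For $\ep=0$ it has a simple root at $s=0$. So it has an analytic solution $s=s(\ep)$ with $s(0)=0$. From now on $A=A(s(\ep))$.

\medskip\noindent\emph{Step 2: the rescaled cycle.}
Let $\b x=\b u+r\om>0$ with $\psi(\om)=1$. By Lemma \ref{lem:tensor} we have $\b x_k=\b u+r\ep^k\b e_k$ and $b_k=r\ep^k\beta_k$, where
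$$
\b e_0=\om,\qquad \b e_{k+1}=\frac{\Psi(\b u+r\ep^k\b e_k)}{r\ep^k},\qquad\beta_k=(\b u+r\om)^T(\ep\,\b e_{k+1}-\b e_k).
$$
These functions extend analytically to $r=0$ and $\ep=0$, and their Taylor coefficients in $\ep$ are rational in $(r,\om)$. For $k\ge1$,
\begin{equation}\label{eq:ek}
\b e_k=A^k\om\quad\text{if }r=0,\qquad\b e_k=A^{k-1}\Psi(\b x)/r\quad\text{if }\ep=0 .
\end{equation}
In both cases $\b e_k\in V$. Consider the linear system
\begin{equation}\label{eq:alpha}
\sum_{j=0}^h\alpha_j\beta_{k+j}=0\quad(0\le k<h),\qquad\sum_{j=0}^h\alpha_j\psi(\b e_{h+j})=1 .
\end{equation}
Where it is nonsingular, define the analytic functions
$$
\Omega_\ep(r,\om)=\sum_{j=0}^h\alpha_j\b e_{h+j},\qquad\Theta_\ep(r,\om)=\sum_{j=0}^h\ep^{h-j}\alpha_j .
$$
If $r$, $\ep$ and $\Theta_\ep$ are nonzero, then \eqref{eq:system} has the unique solution $a_j=\ep^{h-j}\alpha_j/\Theta_\ep$. So the cycle is well defined and $G(\b x)=\b u+r'\om'$, where
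\begin{equation}\label{eq:cycle}
r'=\frac{\delta\,r}{\Theta_\ep(r,\om)},\qquad\om'=\Omega_\ep(r,\om).
\end{equation}
By \eqref{eq:ek}, the $W$-component of $\Omega_\ep(r,\om)$ vanishes for $r=0$ and for $\ep=0$. It is therefore locally $O(\ep r)$.

Let $\ep=r=0$ and $\om=\sum_i\xi_i\b v_i\in V$ with all $\xi_i\ne0$. The computation in Lemma \ref{lem:linear} shows that \eqref{eq:alpha} is nonsingular, and that $\alpha(t)=\sum_j\alpha_jt^j$ equals $\sum_im_i^{-h}L_i(t)/\xi_i$. Hence
\begin{equation}\label{eq:onV}
\Omega_0(0,\om)=\b v,\qquad\Theta_0(0,\om)=\alpha_h=\sum_i\bar c_i/\xi_i .
\end{equation}
For $\om=\b v$, \eqref{eq:cbar} gives $\Theta_0=0$ and $\alpha_0=-\Pi(0)\sum_i\bar c_i\nu_i=H$.

Put $\b v_\ep=\Omega_\ep(0,\b v)$, which tends to $\b v$ as $\ep\to0$. For small $\ep>0$, Lemma \ref{lem:linear} applied to $J$, together with $\kappa=2$, gives
\begin{equation}\label{eq:locked}
\Omega_\ep(0,\om)=\b v_\ep\ \text{ for all $\om\in V$ where it is defined},\qquad\Theta_\ep(0,\b v_\ep)=\delta/2 .
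\end{equation}

\medskip\noindent\emph{Step 3: the choice of $\b C$.}
Let $\ep=0$, and define $\b q=\sum_iq_i\b v_i\in V$ by $A\b q=Q(\b v)$. A cubic form on $V$ can have any gradient at $\b v\ne0$, so every $\b q\in V$ is obtained from some $\b C$.

We expand $\Omega_0=\sum_i\Omega^i\b v_i$ and $\Theta_0$ at the point $(r,\b v+\tau\b u)$. The symbol $\simeq$ denotes equality up to terms of second order in $(r,\tau)$. By \eqref{eq:ek} and Lemma \ref{lem:tensor},
$$
\b e_k\simeq\sum_i(1+rq_i)m_i^k\b v_i\quad(k\geq1),\qquad \b e_0=\sum_i(1+rq_i)\b v_i+(\tau\b u-r\b q).
$$
Thus $\Omega^i\simeq(1+rq_i)m_i^h\alpha(m_i)$. Set $\pi_i=\b v^T\b v_i/\b u^T\b v_i$ and $\Delta=\b u^T(\tau\b u-r\b q)$. Since $\alpha_0=H$ at $r=\tau=0$, the homogeneous equations in \eqref{eq:alpha} become
$$
\sum_i\frac{m_i^k}{\Pi'(m_i)}(1+r\pi_i)\Omega^i\simeq\begin{cases}-H\Delta&k=0,\\0&0<k<h.\end{cases}
$$
By \eqref{eq:pf}, this means that $(1+r\pi_i)\Omega^i\simeq c+H\Delta\,\Pi(0)\nu_i$, with $c$ independent of $i$. We multiply by $\bar c_i$, sum over $i$, and use \eqref{eq:cbar} and the fact that $\Omega^i=1$ at $r=\tau=0$. Together with $\Theta_0=\alpha_h=\sum_i\alpha(m_i)/\Pi'(m_i)$, this gives
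$$
\sum_i\bar c_i\Omega^i\simeq-r\sum_i\bar c_i\pi_i-H^2\Delta,\qquad \Theta_0\simeq\sum_i\bar c_i\Omega^i-r\sum_i\bar c_iq_i .
$$
The real functionals $\b q\mapsto\b u^T\b q$ and $\b q\mapsto\sum_i\bar c_iq_i$ are linearly independent on $V$: they are both nonzero, and at $\b v$ they take the values $1$ and $0$. We can therefore choose $\b C$ so that $H^2\b u^T\b q=\sum_i\bar c_i\pi_i$ and $\sum_i\bar c_iq_i=-1/2$. With $B=H^2\|\b u\|_2^2>0$, we get
\begin{equation}\label{eq:first}
\sum_i\bar c_i\Omega^i\simeq-B\tau,\qquad\Theta_0\simeq\frac r2-B\tau .
\end{equation}

Let $\b g=\partial_r\Omega_0$, $M=\partial_{\om}\Omega_0$ and $\phi=\partial_{\om}\Theta_0$, evaluated at $(0,\b v)$. Here $M$ and $\phi$ act on $\ker\psi$. As $\Omega_0$ has values in $V$, the vector $\b g$ and the range of $M$ lie in $V\cap\ker\psi$. On this subspace, \eqref{eq:onV} shows that $M=0$ and $\phi(\sum_i\xi_i\b v_i)=-\sum_i\bar c_i\xi_i$. Using \eqref{eq:first}, we conclude that
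\begin{equation}\label{eq:struct}
M^2=0,\qquad M\b g=0,\qquad\phi(\b g)=0,\qquad\partial_r\Theta_0(0,\b v)=\tfrac12 .
\end{equation}
Now substitute $r=\delta\rho$ and $\om=\b v_\ep+\delta\ze$. The cycle \eqref{eq:cycle} becomes $(\rho,\ze)\mapsto(\rho/\theta,\chi)$, where
$$
\theta=\delta^{-1}\Theta_\ep(\delta\rho,\b v_\ep+\delta\ze),\qquad\chi=\delta^{-1}\big(\Omega_\ep(\delta\rho,\b v_\ep+\delta\ze)-\b v_\ep\big).
$$
The values of $\theta$ and $\chi$ at the origin are given by \eqref{eq:locked}. Their derivatives converge, uniformly on bounded sets, to those of $\Theta_0$ and $\Omega_0$ at $(0,\b v)$. By \eqref{eq:struct}, Lemma \ref{lem:passage} applies along any sequence of positive $\ep$ tending to zero.

\medskip\noindent\emph{Step 4: the first three cycles.}
Write $\b z_0=\b u+r_0\om_0>0$, and let $(r_k,\om_k)$ be generated by \eqref{eq:cycle}. Call $(r_0,\om_0)$ \emph{good} if the following conditions hold for $\ep=0$: the system \eqref{eq:alpha} is nonsingular at $(r_0,\om_0)$, all coordinates of $\om_1=\Omega_0(r_0,\om_0)\in V$ in the basis $(\b v_i)$ are nonzero, and both $\Theta_0(r_0,\om_0)$ and $\Theta_0(0,\om_1)$ are nonzero. These conditions ask that certain rational functions do not vanish. They hold at $(0,\b v+\tau\b u)$ for small $\tau\ne0$, because by \eqref{eq:first} and \eqref{eq:onV} the last two quantities are then $-B\tau+O(\tau^2)$ and $B\tau+O(\tau^2)$. So almost every point is good.

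At a good point, $r_1$, $\om_1$, $r_2$ and $\om_2$ are analytic in $\ep$ near $0$, and $\om_2\to\b v$. If $r_0\ne0$, then $r_1/\delta$ and $r_2/\delta^2$ have finite nonzero limits. The $W$-component of $\om_2$ is $O(\ep r_1)=O(\ep\delta)$. By \eqref{eq:locked} it follows that $\om_3=\b v_\ep+O(\ep\delta+\delta^2)$. In the rescaled coordinates this says that $\ze_3\to0$.

It remains to find $\rho_3=r_2/\Theta_\ep(r_2,\om_2)$. By the chain rule, the Taylor coefficients in $\ep$ of the denominator are rational functions of the good point $(r_0,\om_0)$. At a good point with $r_0=0$ we have $r_1=r_2=0$, $\om_1\in V$ and $\om_2=\b v_\ep$, so that the denominator equals $\ep^{2h}/2$. The first coefficient that is not identically zero therefore has order at most $2h$, and it is nonzero almost everywhere. Hence there is an integer $m\ge2h$ such that, for almost every $\b z_0>0$,
\begin{equation}\label{eq:entry}
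\rho_3=\ep^m\big(Z(\b z_0)+o(1)\big),\qquad Z(\b z_0)\neq0,\qquad\ze_3\to0\qquad\text{as }\ep\to0 .
\end{equation}
In particular, the first three cycles are well defined for small $\ep>0$.

\medskip\noindent\emph{Step 5: conclusion.}
At most countably many level sets of $Z$ have positive measure. So we can fix $\ep_0>0$ such that, for almost every $\b z_0$, we have $\ep_0^mZ(\b z_0)\ne-2^j$ for all $j\in\mathbb Z$. Take $\ep=2^{-N}\ep_0$ and $k_N=mN$.

For large $N$, Lemma \ref{lem:passage} gives a fixed point $\b z^*=\b u+\delta(\b v+o(1))$ of $G$ at which $G'$ has spectral radius below one. It is positive, and it is not a multiple of $\b u$ because $0\ne\b v\in E$. By Theorem \ref{thm:PF} it is not a multiple of any $\ell^p$-eigenvector. Let $\mathcal B_N$ be the open set of those $\b z_0\in(0,1)^n$ whose orbit is well defined, positive, and converges to $\b z^*$. By \eqref{eq:entry} and Lemma \ref{lem:passage}, almost every $\b z_0\in(0,1)^n$ belongs to $\mathcal B_N$ for all large $N$. Positivity holds here because $\b z_k=\b u+O(\delta)$ uniformly in $k\geq1$. Thus the measure of $\mathcal B_N$ tends to one. Fix $N$ so that this measure exceeds $1-\eta$ and $J=\ep A$ has spectral radius below $\eta$. Let $X\subset\mathcal B_N$ be compact with measure greater than $1-\eta$.

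Where it is defined, $G$ is smooth in $\b x$, in the tensor and in the shift. It is a contraction of a small ball around $\b z^*$ in a suitable norm, and a fixed number of cycles takes $X$ into the interior of this ball. Moreover $\b u$ and $J$ vary continuously. Therefore points 1--3 remain true, with the same $X$, for all tensors in a neighborhood $\mathcal U_0$ of the one constructed and for all small shifts.

Finally, let $\sigma\ge0$ be arbitrary. Multiplying the tensor by $\Lambda>0$ has the same effect on the two maps \eqref{eq:F} as dividing $\sigma$ by $\Lambda^{1/(p-1)}$ and by $\Lambda$, respectively. So $\mathcal U=\Lambda\,\mathcal U_0$ has the required properties for large $\Lambda$.
\end{proof}

Let us comment on the scope of Theorem \ref{thm:false}. It uses the same starting distribution as the experiments of \cite{CRT}, namely independent uniform entries. It shows that the iterates can stay in the positive cone and settle down without approaching the eigenvector. On the other hand, the false limit in our construction lies at a distance of order $\ep^{2h}$ from $\b u$, and the orbit passes even closer to $\b u$ on its way. The theorem rules out a convergence guarantee, but it does not assert a large error at a fixed tolerance.

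The construction needs a zero of $H_{h-1}$ with nonzero entries. There is none for $h=1$, and by Hunter's theorem there is no real one for odd $h$. For $h=1$, and for symmetric tensors with odd $h$, we therefore prove only the local repulsion of Section \ref{sec:slow}.

\section{Conclusions}
We have determined the asymptotic convergence factor of the restarted second topological Shanks transformation on an open cone of small errors, under explicit spectral assumptions. The factor depends on $h+1$ eigenvalues of the Jacobian and not on the functional. For $p\approx d$ it yields positive symmetric tensors on which extrapolation raises the local cost per digit to order $(p-d)^{-h-1}$ if $h$ is even, and makes the Perron $\ell^p$-eigenvector unstable if $h$ is odd. For $2\le h\le n-2$ we have also shown that the global convergence theorem of the shifted power methods does not extend to the extrapolated method. This holds for every $p>d$ and every shift, even if one asks only for convergence with a fixed positive probability on generic positive tensors. A general guarantee for these cycle lengths thus requires a change in the algorithm, such as a safeguard or a different choice of functionals. For the linearized iteration on $h+1$ eigenvectors, redrawing the functional at each restart removes the loss.

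\begin{thebibliography}{99}

\bibitem{Ak} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. {\em Ann. Inst. Statist. Math.}, 11:1--16, 1959.

\bibitem{B75} C.~Brezinski. G\'en\'eralisations de la transformation de Shanks, de la table de Pad\'e et de l'$\ep$-algorithme. {\em Calcolo}, 12:317--360, 1975.

\bibitem{B80} C.~Brezinski. {\em Pad\'e-Type Approximation and General Orthogonal Polynomials}. Birkh\"auser, Basel, 1980.

\bibitem{BR14} C.~Brezinski and M.~Redivo-Zaglia. The simplified topological $\ep$-algorithms for accelerating sequences in a vector space. {\em SIAM J. Sci. Comput.}, 36:A2227--A2247, 2014.

\bibitem{BR17} C.~Brezinski and M.~Redivo-Zaglia. The simplified topological $\ep$-algorithms: software and applications. {\em Numer. Algorithms}, 74:1237--1260, 2017.

\bibitem{BRS} C.~Brezinski, M.~Redivo-Zaglia, and Y.~Saad. Shanks sequence transformations and Anderson acceleration. {\em SIAM Rev.}, 60:646--669, 2018.

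\bibitem{CRT2} S.~Cipolla, M.~Redivo-Zaglia, and F.~Tudisco. Extrapolation methods for fixed-point multilinear PageRank computations. arXiv:1906.01494, 2019.

\bibitem{CRT} S.~Cipolla, M.~Redivo-Zaglia, and F.~Tudisco. Shifted and extrapolated power methods for tensor $\ell^p$-eigenpairs. arXiv:1909.11964, 2019.

\bibitem{CST} M.~J. Colbrook, G.~Stepaniants, and A.~Townsend. A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.

\bibitem{FLT} V.~Faber, J.~Liesen, and P.~Tich\'y. On the Forsythe conjecture. arXiv:2209.14579, 2022.

\bibitem{Fo} G.~E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. {\em Numer. Math.}, 11:57--76, 1968.

\bibitem{FGH} S.~Friedland, S.~Gaubert, and L.~Han. Perron--Frobenius theorem for nonnegative multilinear forms and extensions. {\em Linear Algebra Appl.}, 438:738--749, 2013.

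\bibitem{GTH} A.~Gautier, F.~Tudisco, and M.~Hein. A unifying Perron--Frobenius theorem for nonnegative tensors via multi-homogeneous maps. {\em SIAM J. Matrix Anal. Appl.}, 40:1206--1231, 2019.

\bibitem{Hu} D.~B. Hunter. The positive-definiteness of the complete symmetric functions of even order. {\em Math. Proc. Cambridge Philos. Soc.}, 82:255--258, 1977.

\bibitem{Jb} K.~Jbilou. A survey of scalar and vector extrapolation. arXiv:2602.01301, 2026.

\bibitem{KM} T.~G. Kolda and J.~R. Mayo. Shifted power method for computing tensor eigenpairs. {\em SIAM J. Matrix Anal. Appl.}, 32:1095--1124, 2011.

\bibitem{KDS} O.~A. Krzysik, H.~De~Sterck, and A.~Smith. Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems. arXiv:2312.04776, 2023.

\bibitem{LF} H.~Le~Ferrand. The quadratic convergence of the topological epsilon algorithm for systems of nonlinear equations. {\em Numer. Algorithms}, 3:273--283, 1992.

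\bibitem{Saad} Y.~Saad. Acceleration methods for fixed-point iterations. {\em Acta Numer.}, 34:805--890, 2025.

\bibitem{SFS86} A.~Sidi, W.~F. Ford, and D.~A. Smith. Acceleration of convergence of vector sequences. {\em SIAM J. Numer. Anal.}, 23:178--196, 1986.

\bibitem{SFS87} D.~A. Smith, W.~F. Ford, and A.~Sidi. Extrapolation methods for vector sequences. {\em SIAM Rev.}, 29:199--233, 1987.

\end{thebibliography}
\end{document}
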